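# On false roots, log-concavity and the creation of features in likelihood-based smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted maximum likelihood smoother with one real regressor and normal kernel weights is studied as a function of the bandwidth. Features are counted on the whole real line. Under Cramér- and Wald-type conditions on the model, we show that increasing the bandwidth never adds a turning point to the estimate if and only if every root of every weighted likelihood equation is a global maximizer. For a local polynomial likelihood fit of degree $p\ge1$, the sign changes of the leading coefficient have the corresponding property if and only if the log-likelihood is concave in the parameter. When $p=1$, necessity is proved only for log-likelihoods of subexponential growth. In the favorable models, every succession of peaks and troughs seen at one bandwidth is present, without loss of height, at all smaller bandwidths.

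*Keywords:* Critical bandwidth; Generalized regression model; Multiple roots; Scale space; Weighted maximum likelihood

## 1. Introduction

Let $(Y_1,X_1),\ldots,(Y_n,X_n)$ be independent observations, where $X_i$ is real and $Y_i$ has conditional p.d.f./p.m.f. $f\{y\mid\theta(X_i)\}$ for a known $f$. Chaudhuri and Dewanji (1995), building on Tibshirani and Hastie (1987) and Staniswalis (1989), estimated $\theta(x)$ by maximizing a locally weighted likelihood in a general regular model. They noted that the estimating equation may have several roots, and they chose the bandwidth by cross-validation. In comparing bandwidths one takes for granted that a larger bandwidth gives a simpler curve. This note asks for which models $f$ that is true. The answer turns out to be governed by the multiple roots.

Silverman (1981) proved that the number of modes of a normal kernel density estimate is nonincreasing in the bandwidth. Chaudhuri and Marron (2000) developed this property, called causality, for convolution-type regression smoothers, and pointed out that the local linear curve estimate need not have it. Later work has concentrated on the role of the kernel (see Babaud et al., 1986; Hall et al., 2004; Huckemann et al., 2016; Pinelis, 2020). Meanwhile, critical bandwidths and sign maps of estimated derivatives are used with local polynomial and local likelihood fits (Bowman et al., 1998; Chaudhuri and Marron, 1999; Li and Marron, 2005). Likelihood fits are in general nonlinear in the data and may jump, so the convolution argument does not apply to them. We know of no result that identifies the models in which they are causal.

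We fix the normal kernel and let the model vary. Under the regularity conditions of Section 3, the locally constant estimate is causal exactly when the weighted likelihood equation has no false roots. The leading coefficient of a fit of degree $p\ge1$ is causal exactly when $\log f(y\mid t)$ is concave in $t$, with a growth condition in the necessity part for $p=1$. The results are not asymptotic, and the positive ones hold for every design at which the fits exist.

## 2. Weighted likelihood estimates and their oscillations

Write $g(y\mid t)=\log f(y\mid t)$, with $t\in\mathbb R$. For the locally constant estimate, any other open parameter interval can be mapped monotonically onto $\mathbb R$. Let $\xi_1<\cdots<\xi_N$ be the distinct values of the regressor, and put
$$G_j(t)=\sum_{i:X_i=\xi_j}g(Y_i\mid t).$$
For a vector $w$ of positive weights and a polynomial $P$ of degree at most $p$, define
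$$\ell_w(P)=\sum_{j=1}^N w_jG_j\{P(\xi_j)\}.$$
Let $\operatorname{lc}(P)$ be the coefficient of $z^p$ in $P(z)$. A sample is called *proper* if, for every positive $w$, the maximizers of $\ell_w$ form a nonempty compact set.

At location $x$ and bandwidth $h$ we use the weights
$$w_j=\exp\{-(x-\xi_j)^2/2h^2\}\ \propto\ \exp(a\xi_j-\xi_j^2/2h^2),\qquad a=x/h^2. \tag{2.1}$$
We write $\hat\beta_h(x)$ for the leading coefficient $\operatorname{lc}$ of a maximizer. For $p=0$ this is the estimate of $\theta(x)$ studied by Chaudhuri and Dewanji. For $p\ge1$ it is the usual local likelihood estimate of $\theta^{(p)}(x)/p!$ (Fan et al., 1995). If there are several maximizers, an inequality for $\hat\beta_h(x)$ is required to hold for all of them.

When $p=0$, the estimating equation is
$$\sum_{j=1}^N w_jG_j'(t)=0. \tag{2.2}$$
A root of (2.2) is *false* if it is not a global maximizer of $\ell_w$.

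A *zigzag* consists of alternating signs $\sigma_0,\ldots,\sigma_m$ and levels $c_0,\ldots,c_m$ with $\sigma_i(c_i-c_{i-1})\ge0$. A function or sequence $\phi$ *shows* the zigzag if there are $x_0<\cdots<x_m$ such that
$$\sigma_i\{\phi(x_i)-c_i\}>0\qquad(0\le i\le m).$$
The number of sign changes of $\phi$ is the largest $m$ for which it shows a zigzag with all levels zero. The number of turning points of a nonconstant $\phi$ is one less than the largest $m$ for which it shows any zigzag. Thus zigzags record the number, the order and the heights of peaks and troughs.

## 3. Some finite sample analysis

The necessity results use the following conditions on the model. They are not needed in Sections 3.1 and 3.2.

**(C1)** The support of $f(\cdot\mid t)$ does not depend on $t$, and $g(y\mid\cdot)$ is thrice continuously differentiable for each $y$ in it. Further, $E_tg'(Y\mid t)=0$ and
$$E_t\{g'(Y\mid t)\}^2=-E_tg''(Y\mid t)=I(t)\in(0,\infty).$$
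For $s$ near $t$, $|g'''(Y\mid s)|$ is bounded by a variable that is integrable under $f(\cdot\mid t)$.

**(C2)** Distinct values of $t$ give distinct distributions. Each $g(y\mid\cdot)$ is bounded above, and $E_t\sup_s\{g(Y\mid s)-g(Y\mid t)\}<\infty$.

**(C3)** The likelihood of some finite set of responses tends to zero as $|t|\to\infty$.

Condition (C1) is of Cramér's type, while (C2) and (C3) are of the type used by Wald (1949).

### 3.1. Models in which smoothing creates nothing

**Theorem 3.1.** *Suppose that the sample is proper and that one of the following holds.*

*(i) $p=0$, the $G_j$ are differentiable, and (2.2) has no false root for any positive $w$.*

*(ii) $p\ge0$, and the $G_j$ are concave and bounded above.*

*Then, for $h<h'$, every zigzag shown by $\hat\beta_{h'}$ is shown by $\hat\beta_h$. In particular, the numbers of sign changes and of turning points of $\hat\beta_h$ are nonincreasing in $h$.*

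We need a lemma. Operations on vectors are coordinatewise, and $R=1+\max_j|\xi_j|$. A real function $V$ of positive weight vectors will be called a *gauge* if it has two properties.

**(V1)** $V$ is locally Lipschitz, and $V(w)\le C\sum_jw_j$ for some constant $C$.

**(V2)** If $0<|s|\le1/(4R)$ and $V(w)>0\ge V\{w(1+s\xi)\}$, then
$$V\{w(1-\varepsilon s\xi)\}\ge(1+\varepsilon/2)V(w)\qquad(0<\varepsilon\le1).$$

**Lemma 3.1.** *Let $V_0,\ldots,V_m$ be gauges, no two consecutive ones being positive at the same $w$. Call a positive vector $\nu$ good if $V_i(\nu e^{a_i\xi})>0$ for all $i$, for some $a_0<\cdots<a_m$. If $\nu$ is good, so is $\nu e^{-b\xi^2}$ for every $b>0$.*

**Proof.** We first show that $\nu(1+s\xi)$ is good when $0<|s|\le1/(4R)$. Take $s>0$, the other case being symmetric. Put $v(a)=V_i(\nu e^{a\xi})$, and let $O_i$ be the component of $\{v>0\}$ that contains $a_i$.

Suppose that $V_i\{\nu e^{a\xi}(1+s\xi)\}\le0$ throughout $O_i$. For $a\in O_i$, (V1) and (V2) give
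$$v(a-\varepsilon s)\ge(1+\varepsilon/2)v(a)-O(\varepsilon^2).$$
Hence $v'\le-v/(2s)\le-2Rv$ almost everywhere on $O_i$. It follows that $O_i$ has no finite left end point, and that $v(a)\ge v(a_i)e^{2R(a_i-a)}$ for all $a\le a_i$. This contradicts the bound $v(a)=O(e^{R|a|})$ from (V1).

So each $O_i$ contains a point $a_i'$ with $V_i\{\nu e^{a_i'\xi}(1+s\xi)\}>0$. Consecutive intervals $O_i$ are disjoint, so $a_0'<\cdots<a_m'$. Thus $\nu(1+s\xi)$ is good.

Now the vectors $\nu e^{-b\xi^2}(1-b\xi^2/k)^{-k}$ converge to $\nu$ as $k\to\infty$. By continuity they are good for large $k$. Apply the first step $k$ times with $s=(b/k)^{1/2}$ and $k$ times with $s=-(b/k)^{1/2}$. The result is exactly $\nu e^{-b\xi^2}$. □

**Proof of Theorem 3.1.** It suffices to find, for each $c$, a gauge that is positive exactly when all maximizers of $\ell_w$ have $\operatorname{lc}>c$. The reflection $t\mapsto-t$ then supplies a gauge for $\operatorname{lc}<c$. Consecutive conditions in a zigzag are incompatible, so Lemma 3.1 applies with $\nu=e^{-\xi^2/2h'^2}$ and $b=1/(2h^2)-1/(2h'^2)$.

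In case (i), take $V(w)=\sum_jw_jG_j'(c)$. This is linear in $w$, and is therefore a gauge. If $V(w)=0$, then $c$ is a maximizer. If $V(w)>0$ and some maximizer $t$ were smaller than $c$, the minimum of $\ell_w$ on $[t,c]$ would be a false root. So all maximizers exceed $c$. In the same way, all maximizers are smaller than $c$ if $V(w)<0$.

In case (ii), take
$$V(w)=\max_P\ell_w(P)-\sup_{\operatorname{lc}(Q)\le c}\ell_w(Q).$$
A concave function with a nonempty compact set of maximizers has compact upper level sets. Hence $V$ is positive exactly when required. Both terms are finite convex functions of $w$, so $V$ is locally Lipschitz. The bound in (V1) follows on taking $Q(z)=cz^p$.

To check (V2), let $V(w)>0$, and let $P$ maximize $\ell_w$, with $\beta=\operatorname{lc}(P)>c$. There are supergradients $r_j$ of $G_j$ at $P(\xi_j)$ such that
$$\sum_jw_jr_j\xi_j^i=0\qquad(0\le i\le p).$$
Put $M=\sum_jw_jr_j\xi_j^{p+1}$ and
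$$B_j(Q)=G_j\{P(\xi_j)\}+r_j\{Q(\xi_j)-P(\xi_j)\}-G_j\{Q(\xi_j)\}\ \ge0.$$
For every $Q$ and every $|u|<1/R$, we then have
$$\ell_{w(1+u\xi)}(P)-\ell_{w(1+u\xi)}(Q)=\sum_jw_j(1+u\xi_j)B_j(Q)+uM\{\beta-\operatorname{lc}(Q)\}. \tag{3.1}$$
The case $u=0$ shows that $\sum_jw_jB_j(Q)\ge V(w)$ whenever $\operatorname{lc}(Q)\le c$.

Suppose that $V\{w(1+s\xi)\}\le0$. Then $\ell_{w(1+s\xi)}$ has a maximizer $\tilde P$ with $\operatorname{lc}(\tilde P)\le c$. Let $Q$ be the point of the segment from $P$ to $\tilde P$ with $\operatorname{lc}(Q)=c$. By concavity, the left side of (3.1) is nonpositive for this $Q$ and $u=s$. Therefore
$$-sM(\beta-c)\ge(1-|s|R)V(w)>0.$$
Now use (3.1) with $u=-\varepsilon s$ and an arbitrary $Q$ with $\operatorname{lc}(Q)\le c$. This gives
$$V\{w(1-\varepsilon s\xi)\}\ge(1-\varepsilon|s|R)V(w)+\varepsilon(1-|s|R)V(w)\ge(1+\varepsilon/2)V(w).\qquad\square$$

Two ideas in Lemma 3.1 are borrowed. Approximating normal smoothing by first-order factors is classical in the theory of variation diminishing transforms (Hirschman and Widder, 1955; Karlin, 1968). Following regions of constant sign back to finer scales is familiar in scale space theory (Hummel and Moniot, 1989). It is the identity (3.1) that makes them available for a nonlinear fit.

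### 3.2. Behavior at small bandwidths

Call a twice continuously differentiable function $G$ *peaked* if it tends to $-\infty$ at $\pm\infty$ and has a unique maximizer, at which $G''<0$. A *cap* of $G$ is a set $\{G\ge\lambda\}$ that is an interval on which $G''<0$.

Suppose that $N\ge p+2$ and that each $G_j$ is peaked, with maximizer $\theta_j$. For $1\le k\le N-p$, let $P_k$ be the polynomial of degree at most $p$ that interpolates $\theta_k,\ldots,\theta_{k+p}$ at $\xi_k,\ldots,\xi_{k+p}$. Then $\delta_k=\operatorname{lc}(P_k)$ is a $p$th divided difference of the $\theta_j$.

**Lemma 3.2.** *Assume that, for $k<N-p$ and $j\in\{k,k+p+1\}$, some cap of $G_j$ contains both $P_k(\xi_j)$ and $P_{k+1}(\xi_j)$.*

*(a) There are increasing functions $s_h$ and a continuous function $\psi$ on $[1,N-p]$ such that $\psi(k)=\delta_k$, $\psi$ is monotone on each $[k,k+1]$, and*
$$\sup_x|\hat\beta_h(x)-\psi\{s_h(x)\}|\to0\quad\text{as }h\to0.$$

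*(b) If $(\delta_k)$ is strictly monotone, so is $\hat\beta_h$ for all small $h$.*

*(c) If no $\delta_k$ is zero, then for all small $h$, $\hat\beta_h$ has no more sign changes than $(\delta_k)$.*

**Proof.** Normalize so that $G_j(\theta_j)=0$, and put
$$s_h(x)=1+\sum_{k=1}^{N-p-1}\frac{w_{k+p+1}}{w_k+w_{k+p+1}}.$$
Take any sequence of pairs $(x,h)$ with $h\to0$, and let $\hat Q$ denote a corresponding maximizer. For $i<j$,
$$w_j/w_i=\exp\left[(\xi_j-\xi_i)\{x-(\xi_i+\xi_j)/2\}/h^2\right].$$
Hence, along a subsequence, one of two cases occurs.

*Case 1: $s_h(x)$ tends to an integer $k$.* Each weight outside $\{k,\ldots,k+p\}$ is negligible relative to each weight inside. Among the outside weights, $w_{k-1}$ dominates those to its left and $w_{k+p+1}$ dominates those to its right. The inequality $\ell_w(\hat Q)\ge\ell_w(P_k)$ forces $G_j\{\hat Q(\xi_j)\}\to0$ for $k\le j\le k+p$. So $\hat Q\to P_k$.

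*Case 2: $s_h(x)\to k+\omega$ with $0<\omega<1$.* The weights $w_k$ and $w_{k+p+1}$ are comparable. They are negligible relative to the $p$ weights between them, and they dominate all the others. The same inequality shows that $\hat Q$ is bounded and that $\hat Q(\xi_j)\to\theta_j$ at the $p$ middle points.

Compare $\hat Q$ with any polynomial that interpolates these middle values, and discard nonpositive terms from $\ell_w(\hat Q)$. We find that every limit of $\hat Q$ maximizes
$$(1-\omega)G_k\{Q(\xi_k)\}+\omega G_{k+p+1}\{Q(\xi_{k+p+1})\}$$
among such polynomials $Q$.

If $P_k=P_{k+1}$, the limit is $P_k$. Otherwise these polynomials are $(1-v)P_k+vP_{k+1}$, $v\in\mathbb R$. By the assumption on caps, no $v$ outside $[0,1]$ is optimal, and both terms have negative second derivative in $v$ on $[0,1]$. The first-order condition then defines a continuous increasing bijection $v(\omega)$ of $[0,1]$. Setting $\psi(k+\omega)=\delta_k+v(\omega)(\delta_{k+1}-\delta_k)$, with $v(\omega)=\omega$ if $P_k=P_{k+1}$, proves (a).

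In both cases, $G_j''<0$ near the limiting fitted values at the $p+1$ or $p+2$ dominant points. Thus the negative Hessian $\Sigma$ of $\ell_w$, with rows indexed by $0,\ldots,p$, is eventually positive definite on a fixed neighborhood of the limit. So $\hat Q$ is eventually unique and differentiable in $a$. Differentiating the likelihood equations gives
$$\frac{\partial\hat\beta_h}{\partial a}=(\Sigma^{-1})_{pp}\sum_jw_jG_j'\{\hat Q(\xi_j)\}\prod_{i=k}^{k+p}(\xi_j-\xi_i). \tag{3.2}$$
Here the likelihood equations have been used to replace $\xi_j^{p+1}$ by the product. Note also that
$$P_{k+1}(z)-P_k(z)=(\delta_{k+1}-\delta_k)\prod_{i=k+1}^{k+p}(z-\xi_i).$$
It follows that, if $\delta_{k+1}\ne\delta_k$, the term $j=k+p+1$ in (3.2) has exact order $w_{k+p+1}$ and the sign of $\delta_{k+1}-\delta_k$. In Case 2 it dominates the sum. In Case 1, if $\delta_k\ne\delta_{k-1}$, the term $j=k-1$ likewise has exact order $w_{k-1}$ and the sign of $\delta_k-\delta_{k-1}$. These two terms, or the one that exists when $k$ is an end index, dominate the remaining ones. Since the sequence $(x,h)$ was arbitrary, (b) follows.

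For (c), $\psi$ has exactly one zero for each sign change of $(\delta_k)$, and no zero is an integer. By Case 2, for small $h$, $\hat\beta_h$ is strictly monotone while $s_h(x)$ lies in a fixed small neighborhood of such a zero. Elsewhere it has the sign of $\psi\{s_h(x)\}$, by (a). □

As a first consequence, smoothing bias cannot invent a feature in a log-concave model. Let $\beta_h$ be defined like $\hat\beta_h$, with $G_j$ replaced by its conditional expectation $\bar G_j$ given the regressors.

**Corollary 3.1.** *Let $N\ge p+2$. Suppose that each $\bar G_j$ is twice continuously differentiable, with $\bar G_j''<0$ and maximizer $\theta(\xi_j)$, as in an exponential family with canonical parameter. Then every zigzag shown by $\beta_h$, for any $h$, is shown by the consecutive $p$th divided differences of $\theta$ at the design points.*

**Proof.** Raise the levels of the peaks and lower those of the troughs slightly, so that $\beta_h$ still shows the zigzag. By Theorem 3.1(ii), whose proof applies to any concave $G_j$, this stricter zigzag is shown at all smaller bandwidths. Every nonempty upper level set of $\bar G_j$ is a cap, so Lemma 3.2(a) implies that $\psi$ shows the original zigzag. Each component of $\{\sigma_i(\psi-c_i)>0\}$ contains an integer, and components for consecutive $i$ are disjoint. Hence $(\delta_k)$ shows it too. □

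### 3.3. Models in which smoothing creates features

We now show that the assumptions in Theorem 3.1 cannot be weakened. The samples constructed below have repeated observations on an equally spaced design.

**Theorem 3.2.** *Assume (C1)–(C3), and let $p=0$. Suppose that (2.2) has a false root for some responses and weights. Then there are a proper sample and bandwidths $h<h'$ such that $\hat\beta_h$ is strictly monotone while $\hat\beta_{h'}$ has a turning point.*

**Theorem 3.3.** *Assume (C1)–(C3), and let $p\ge1$. If $p=1$, assume also that*
$$\log\{1+|g(y\mid t)|\}=o(|t|)\quad\text{as }|t|\to\infty,\text{ for each }y. \tag{3.3}$$
*Suppose that $g(y\mid\cdot)$ is not concave for some $y$. Then there are a proper sample and bandwidths $h<h'$ such that $\hat\beta_h$ has at most two sign changes while $\hat\beta_{h'}$ has at least three.*

In each proof we first find a few design points at which the fit oscillates more than the data do. We then add lightly replicated points, which have little effect at $h'$ but control the fit at small $h$.

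Let $\mathcal G$ be the set of finite positive combinations of the functions $g(y\mid\cdot)$, with an arbitrary additive constant. Its members are bounded above. A *small perturbation* means the addition of finitely many fixed members of $\mathcal G$ with small nonnegative coefficients. By (C1), for each $t$ there are responses $y_+$ and $y_-$ with $\pm g'(y_\pm\mid t)>0$. A peaked function with maximizer $\theta$ has *radius* $\rho$ if one of its caps contains $[\theta-\rho,\theta+\rho]$ in its interior. Every peaked function has some positive radius.

**Lemma 3.3.** *Assume (C1)–(C3).*

*(a) Being peaked with radius $\rho$ is preserved by small perturbations. If $G$ is peaked at $\theta$ and $F\in\mathcal G$, then as $\eta\downarrow0$ the maximizer of $G+\eta F$ is*
$$\theta+\eta F'(\theta)/|G''(\theta)|+o(\eta),$$
*and the maximum exceeds the value at $\theta$ by $O(\eta^2)$.*

*(b) Every $t$ is the maximizer of a peaked $H_t\in\mathcal G$. For $t$ in a compact interval, the $H_t$ can be chosen with a common radius.*

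*(c) Every member of $\mathcal G$ is a limit of peaked members of $\mathcal G$, in $C^2$ on compact sets.*

**Proof.** (a) Raise the level of the cap slightly. Since the perturbation is bounded above, the upper level set of the perturbed function at the new level lies in the old cap. There the perturbation is small in $C^2$, so this set is again a cap, and it contains the required interval. The expansions follow from the implicit function theorem.

(b) Center all functions to vanish at $t$. By (C3), some $F\in\mathcal G$ tends to $-\infty$ at $\pm\infty$. After adding a multiple of $g(y_+\mid\cdot)$ or $g(y_-\mid\cdot)$, we may assume that $F'(t)=0$. Let $L_m$ be the average log-likelihood of $m$ independent observations from $f(\cdot\mid t)$. Almost surely:

- $L_m'(t)\to0$, and eventually $L_m''\le-I(t)/2$ on a fixed bounded open interval $U$ containing $t$, by (C1);
- $\limsup_m\sup_sL_m(s)<\infty$, by (C2);
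- $\limsup_m\sup_{s\in S}L_m(s)<0$ for every compact $S$ not containing $t$.

The last statement is Wald's argument. By (C2) and monotone convergence, the expected supremum of $g(Y\mid\cdot)-g(Y\mid t)$ over a small interval around $s\ne t$ is negative, and finitely many such intervals cover $S$.

The set $\{F\ge0\}$ is compact. Hence, for a sufficiently small fixed $\eta>0$, the function $L_m+\eta F$ is eventually bounded above by a fixed negative constant off $U$. Its second derivative is eventually at most $-I(t)/4$ on $U$. Add a multiple of $g(y_\pm\mid\cdot)$, with coefficient tending to zero, to cancel the derivative at $t$. For large $m$ this gives $H_t$.

By (a), the maximizers of the small perturbations $H_t+\eta g(y_\pm\mid\cdot)$ fill a neighborhood of $t$, and these functions share a radius. Compactness completes the proof of (b).

(c) Add a small multiple of $F$, so that a global maximizer $\theta$ exists. Then add a small multiple of $H_\theta$. □

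We will use the following fact repeatedly. If objective functions converge locally uniformly and their maximizers stay bounded, then limit points of the maximizers maximize the limit. A zigzag involves finitely many strict inequalities, so it passes from the limit to the approximations. In every application below, boundedness holds because the objectives are bounded above by a fixed function that tends to $-\infty$.

**Lemma 3.4.** *Assume (C1)–(C3). Let $\xi_1<\cdots<\xi_N$ be rational, $N\ge p+2$, and let $G_j\in\mathcal G$ be peaked at $\theta_j$. Let $\vartheta$ be the polynomial of degree less than $N$ with $\vartheta(\xi_j)=\theta_j$. Suppose that the leading coefficient of the maximizer of $\sum_je^{a\xi_j}G_j\{P(\xi_j)\}$, as a function of $a$, shows a given zigzag.*

*Then, on every sufficiently fine equally spaced grid from $\xi_1$ to $\xi_N$ that contains all the $\xi_j$, there is a proper sample with the following properties. The curve $\hat\beta_1$ shows the zigzag, the assumptions of Lemma 3.2 hold, and the $\delta_k$ are nonzero and as close as we please to the $p$th divided differences of $\vartheta$ on the grid.*

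**Proof.** Let $\rho$ be a common radius for the $G_j$ and for the $H_t$, $t\in\vartheta([\xi_1,\xi_N])$. On a fine grid, the interpolant of $\vartheta$ at any $p+1$ consecutive points is within $\rho/2$ of $\vartheta$ at the adjoining grid points.

Place $e^{\xi_j^2/2}G_j$ at $\xi_j$, and place $\eta H_{\vartheta(z)}$ at every other grid point $z$. The assumptions of Lemma 3.2 hold. By (2.1), $\hat\beta_1$ shows the zigzag when $\eta>0$ is small. Both properties survive small perturbations.

By Lemma 3.3(a), small perturbations can move each pointwise maximizer in either direction, so we can make all $\delta_k$ nonzero. Finally, round all coefficients of the $g(y\mid\cdot)$ slightly upwards to rationals and multiply by a common denominator. They are now the multiplicities of an actual sample. That sample is proper because all its $G_j$ are peaked. □

**Proof of Theorem 3.2.** Some $G\in\mathcal G$ has a stationary point $t_1$ and a point $t_2$ with $G(t_2)>G(t_1)$. Add a small multiple of $g(y_\pm\mid\cdot)$ so that $G$ increases at $t_1$ in the direction away from $t_2$. There are then points $u_1<u_2<u_3$ with
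$$G(u_2)<\min\{G(u_1),G(u_3)\}.$$
By Lemma 3.3(c), we may take $G$ to be peaked, at $\theta_0$ say. Reflecting the parameter if necessary, assume that $\theta_0<u_2$. Choose $t_*\in(u_2,u_3)$ with $G'(t_*)>0$, and let $H=H_{t_*}$.

Place $G$ at $0$ and $H$ at $1$. The maximizer of $G+e^aH$ tends to $\theta_0<t_*$ as $a\to-\infty$. By Lemma 3.3(a), it tends to $t_*$ from above as $a\to\infty$. So it lies successively below, above and below some level slightly larger than $t_*$.

Apply Lemma 3.4. Here $\vartheta$ is linear and strictly increasing, so we may take $(\delta_k)$ strictly increasing. Then $\hat\beta_1$ has a turning point, while $\hat\beta_h$ is strictly increasing for small $h$ by Lemma 3.2(b). □

**Proof of Theorem 3.3.** We will obtain three sign changes from $p+3$ design points.

*Step 1: a stationary point that is not a maximum.* By Lemma 3.3(c), there is a nonconcave $G\in\mathcal G$, peaked at some $\theta_0$. After a reflection, we may assume that $G''>0$ somewhere to the right of $\theta_0$.

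We claim that $G'<0$ and $G''>0$ hold together at some point to the right of $\theta_0$. This is clear if $G'<0$ throughout $(\theta_0,\infty)$. Otherwise, $G'$ is negative just to the right of $\theta_0$ and then returns to zero, and the claim follows from the mean value theorem.

Choose $A>0$ and an open interval $U\subset(\theta_0,\infty)$ on which $G'<0$ and $G''>2A$. The function $G(t)+Bt-At^2$ has a unique maximizer for all but countably many $B$, because its maximum is a finite convex function of $B$. Also, $2At-G'(t)$ is strictly decreasing on $U$. Hence we can choose $t_*\in U$ such that, with $\gamma=-G'(t_*)>0$ and
$$\Lambda_a(u)=G(t_*+u)+e^a(\gamma u-Au^2),$$
the function $\Lambda_0$ has a unique maximizer. Zero is a strict local minimum of $\Lambda_0$, so this maximizer has a sign $\sigma\in\{-1,1\}$.

The maximizers of $\Lambda_a$ tend to $\theta_0-t_*<0$ as $a\to-\infty$, and to $\gamma/(2A)>0$ as $a\to\infty$. So we can fix $0<\eta<\eta'$ such that the maximizers have sign $\sigma$ at $a=-\sigma\eta$, and sign $-\sigma$ at $a=-\sigma\eta'$.

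*Step 2: a distant design point.* Let $H=H_{t_*}$, centered so that $H(t_*)=0$. For an integer $L\ge3$, put
$$\kappa=(1-\sigma L)\prod_{j=1}^{p-1}\frac{j}{L+j},\qquad W=K\max(1,\kappa^{-2}),$$
$$\Lambda_a^*(u)=\Lambda_a(u)+We^{a\sigma L}H(t_*+\kappa u).$$
There are constants $c,K'>0$ such that
$$H(t_*+v)\le-c\min(v^2,1),\qquad \Lambda_0(u)-\Lambda_0(0)\le K'\min(u^2,1).$$
Fix $K>K'/c$. Then, for every $L$,
$$\Lambda_0^*(u)-\Lambda_0^*(0)\le-(cK-K')\min(u^2,1).$$
Thus zero is the unique maximizer of $\Lambda_0^*$, and it is nondegenerate. The mixed derivative $\partial_a\partial_u\Lambda_a^*(u)$ equals $\gamma>0$ at $a=u=0$. Therefore the maximizer of $\Lambda_a^*$ has the sign of $a$ for small $a\ne0$.

At $a=-\sigma\eta$ and $a=-\sigma\eta'$, the added term is nonpositive. It also tends to zero locally uniformly in $u$ as $L\to\infty$. For $p\ge2$, this is because $|\kappa|\le1$ and $W$ grows at most polynomially in $L$. For $p=1$, it follows from $|\kappa|\le L+1$ and (3.3).

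Fix $L$ so large that the signs found in Step 1 persist. The maximizers of $\Lambda_a^*$ then have signs $-,+,-,+$ at the four points
$$-\eta'<-\eta<-a_0<a_0\quad(\sigma=1),\qquad -a_0<a_0<\eta<\eta'\quad(\sigma=-1),$$
for some small $a_0>0$. Keep these four values of $a$ fixed.

*Step 3: realizing $\Lambda_a^*$.* For a small rational $\varepsilon>0$, consider the polynomial
$$q(z)=\frac{1+\varepsilon-z}{1+\varepsilon}\prod_{j=1}^{p-1}\left(1-\frac{\sigma z}{L+j}\right)$$
of degree $p$. We have $q(0)=1$. As $\varepsilon\to0$, $q(\sigma L)\to\kappa$, and $\tau=q(1)$ tends to zero through positive values.

Choose $y_+$ with $g'(y_+\mid t_*)>0$. Place $G$ at $0$ and $WH$ at $\sigma L$. At $1$, place
$$F=\frac{2A}{|H''(t_*)|\tau^2}H+\frac{\gamma}{\tau g'(y_+\mid t_*)}\,g(y_+\mid\cdot).$$
By Lemma 3.3(a), $F$ is peaked for small $\varepsilon$, and $\max F-F(t_*)$ stays bounded. By Taylor's formula,
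$$F(t_*+\tau u)-F(t_*)\to\gamma u-Au^2$$
locally uniformly. Hence, on the polynomials $P=t_*+uq$, the log-likelihood of these three points with weights $e^{a\xi}$ converges to $\Lambda_a^*(u)$, up to additive constants. Fix $\varepsilon$ so small that the four signs persist.

Finally, place $TH$ at each of the $p$ zeros of $q$, and let $T\to\infty$. The new terms are nonpositive and vanish when $P=t_*+uq$. Comparing a maximizer with such polynomials shows that its values at the zeros of $q$ tend to $t_*$, and that its value at $0$ stays bounded. The same comparison shows that its limit points maximize the three-point log-likelihood among the polynomials $t_*+uq$. Since $\operatorname{lc}(t_*+uq)=u\operatorname{lc}(q)$, the leading coefficient has at least three sign changes for large $T$.

*Step 4: small bandwidths.* Apply Lemma 3.4 to these $p+3$ points. The polynomial $\vartheta$ has degree at most $p+2$. Its degree is at least $p$, since otherwise $\vartheta$ would be the fit for all weights and the leading coefficient would vanish identically.

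The $p$th divided differences of $\vartheta$ on an equally spaced grid are therefore the values of a nonzero polynomial in $k$ of degree at most two. Such a polynomial cannot alternate in sign, even weakly, at four points. So we may arrange that $(\delta_k)$ has at most two sign changes. By Lemma 3.2(c), the same is true of $\hat\beta_h$ for small $h$, whereas $\hat\beta_1$ has at least three. □

### 3.4. Some examples and remarks

Theorems 3.1–3.3 give the characterizations stated in the Introduction, and they separate familiar models into three groups.

1. Logistic and probit regression, and Poisson and gamma regression with logarithmic link, have concave log-likelihoods that are bounded above. On proper samples they are causal in every degree. Theorem 3.1(ii) needs no smoothness, so it also covers local polynomial quantile regression.

2. In binary regression with the Cauchy distribution function as inverse link, (2.2) has no false root, but $g(1\mid t)\sim-\log|t|$ as $t\to-\infty$. This is not concave, and (3.3) holds. So the locally constant estimate is causal, while the leading coefficient fails to be causal in every degree $p\ge1$.

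3. In the Cauchy and Student location models, two distant observations with equal weights give a false root at their midpoint. Causality fails in every degree, including zero.

With normal errors the fits are linear in the responses, and the level crossings of the locally constant fit are already covered by the argument of Silverman (1981). The point of the present results is the dependence on $f$: the nonlinear sufficiency theorem and the two converses. In the favorable models, the bandwidths at which $\hat\beta_h$ has at most a given number of sign changes or turning points form a half-line, possibly empty. This is the property on which the use of a critical bandwidth rests.

The theorems concern one regressor, and they count features on the whole line. We do not know whether the growth condition (3.3) can be removed when $p=1$.
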